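# AUDIT: Group Robustness With the Fewest Group Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Training for worst-group accuracy calls for group labels, which usually cost more than class labels. BARACK (Sohoni et al., 2022) starts from a randomly annotated subset of the data and predicts the remaining groups. We determine how many group labels are needed under the best possible annotation strategy. Suppose that the groups are defined by a class of dimension $d_1$, the models form a class of dimension $d_2$, every group has probability at least $q$, and the best worst-group error is at most $\nu$. Then excess worst-group error $\epsilon$ costs

$$\tilde\Theta\left(\frac1q\min\left\{\frac{\nu d_1}{\epsilon},\ \frac{\sqrt{\nu d_1d_2}}{\epsilon},\ \frac{\nu^2d_2}{\epsilon^2}\right\}\right)$$

group labels. The upper bound holds for every pair of classes, including those for which active learning of the groups alone gives no savings. The lower bound allows unlimited class labels. When $d_1=d_2=d$, matching the guarantee of fully annotated group DRO on $n$ examples takes $\tilde\Theta(\sqrt{\nu dn/q})$ group labels.

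## 1 Introduction

A classifier with low average error may still fail on a small subpopulation. Group DRO (GDRO; Sagawa et al., 2020) addresses this by minimizing the largest per-group error, but it needs the group of every training example.

Sohoni et al. (2022) studied the case where class labels are plentiful and only $m$ examples have group labels. Their method, BARACK, fits a group classifier and runs GDRO on its predictions. For realizable groups and surrogate losses, they prove an excess risk of $\tilde O(1/(q\sqrt m))$. They observe that this is weaker than their bound for discarding the unannotated data, and they improve it under additional semi-supervised assumptions. They give no sample complexity lower bound, so the relative value of the two kinds of label remains undetermined.

We ask: **given a class-labeled dataset, what is the smallest number of group labels that yields a near-optimal robust model?**

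The learner already holds the data, so it can choose which examples to annotate. At first this seems unhelpful, since in the worst case active learning of a group classifier is no cheaper than passive learning (Hanneke and Yang, 2015). However, class labels reveal where the models make mistakes. We use this to locate the group labels that affect the robust objective.

**Contributions.**

- We determine the minimax number of group labels, up to logarithmic factors, jointly in $d_1,d_2,q,\nu$ and $\epsilon$.
- We show that the optimality of a model trained on pseudolabels can be certified with $\tilde O(\nu/(q\epsilon))$ annotations. A failed check exposes a wrong pseudolabel. This gives the first term.
- We show that chosen annotations can also reduce the variance of a bias correction. This gives the second term, whose factor $\sqrt\nu$ cannot be improved.
- We prove that all three terms are necessary with a single construction, against arbitrary adaptive learners.

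The results concern label complexity. We do not claim computational efficiency.

## 2 Background

### 2.1 Problem Setup

Examples $(x,y,z)$ are drawn from a distribution $P$. The class label $y$ lies in a finite set $\mathcal Y$, and the group label $z$ lies in $[k]$. We are given group classifiers $\mathcal F_1\subseteq[k]^{\mathcal X\times\mathcal Y}$ and models $\mathcal F_2\subseteq\mathcal Y^{\mathcal X}$. Their Natarajan dimensions (VC dimensions in the binary case) are at most $d_1,d_2\ge1$. We assume the usual measurability conditions.

For a possibly randomized classifier $f$, put

$$\mathcal L_{robust}(f)=\max_g\Pr(f(x)\ne y\mid z=g),\qquad \mathcal L^*_{robust}=\inf_{h\in\mathcal F_2}\mathcal L_{robust}(h).$$

The *excess risk* of $f$ is $\mathcal L_{robust}(f)-\mathcal L^*_{robust}$. We call $P$ *admissible* if:

1. $z=s(x,y)$ for some $s\in\mathcal F_1$, as in Corollaries 1 and 2 of Sohoni et al.;
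2. every group has probability at least $q$;
3. $\mathcal L^*_{robust}\le\nu$.

The learner knows $q$ and $\nu$ and sees $n$ independent pairs $(x_i,y_i)$. It adaptively requests at most $m$ of the $z_i$. It then returns a classifier, which may be randomized and may lie outside $\mathcal F_2$.

Tildes hide polylogarithmic factors in $d_1,d_2,|\mathcal Y|,1/q,1/\epsilon$ and $1/\delta$, where $\delta$ is the failure probability. The letters $c$ and $C$ denote absolute constants.

### 2.2 Related Work

**Partial group information.** Besides BARACK, Nam et al. (2022) predict missing attributes before robust training, and Diana et al. (2022) learn proxies for downstream fairness. Both take the annotated sample as given. Hu and Peale (2023) analyze the interaction of a labeling class and a benchmark class under random sampling. Liu et al. (2021) and LaBonte et al. (2023) use mistakes and disagreements as a signal for minority groups.

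**Active learning.** Shekhar et al. (2021) and Zhang and Zhou (2025) sample adaptively from groups whose identities are known. In our problem those identities are the costly information. The closest result is that of Hanneke (2025), who queries class labels for average error and obtains the leading term $\nu^2d/\epsilon^2$ for every VC class. Our third term has this familiar form. The first two terms and the joint lower bound are our main contributions.

**Techniques.** Our first method combines halving with certificates, as in Hegedűs (1995). Its certificate resembles a hard-core measure (Impagliazzo, 1995), is built by doubling weights (Clarkson, 1995), and patches classifiers on disagreement regions (Hanneke, 2025).

The second method uses the correction of prediction-powered inference (Angelopoulos et al., 2023). Its analysis tracks information about the optimum (Russo and Van Roy, 2016) and removes the prior by minimax duality (Bubeck et al., 2015).

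The third method uses the harmonic score of proportional approval voting (Aziz et al., 2017) and confidence bounds in the style of Catoni (2012). It controls a trajectory of group weights, as Zhang et al. (2024) did for Hedge.

The lower bound uses a bandit change of measure (Auer et al., 2002) and the subsampling idea of Newman (1991).

## 3 Method

AUDIT has three versions, one for each term of the bound. Appendix A specifies them fully.

**AUDIT-Base.** To *audit* a nonnegative weight function on the data, we annotate a few examples drawn proportionally to it and compare their groups with the pseudolabels.

> **Algorithm 1 (AUDIT-Base).** Repeat:
> 1. Form pseudolabels by a vote of the group classifiers consistent with all annotations.
> 2. Solve GDRO on the pseudolabels over an enlargement of $\mathcal F_2$, obtaining a model and worst-case group weights.
> 3. Audit the whole dataset lightly, together with the mistakes of a fixed accurate model.
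> 4. Audit a *certificate*: a small part of the worst-case distribution on which every member of $\mathcal F_2$ already incurs nearly the GDRO value.
> 5. Audit the mistakes of the GDRO model.
>
> Return to step 1 as soon as a wrong pseudolabel is found. If all audits pass, output the model.

**AUDIT-Debias.** This version alternates two kinds of query. One is uniform. The other targets the mistakes of the model whose group composition is most uncertain. A fresh uniform sample then corrects the bias of the pseudolabeled risks, and the model with the smallest upper confidence bound is returned.

**AUDIT-Direct.** When $\mathcal F_1$ is very large, this version ignores it. It builds a committee of accurate models and annotates according to their disagreement with a base model. The final classifier reverts randomly to the base model where the committee gives little support for a change.

## 4 Analysis

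Throughout, $0<\epsilon\le\nu\le1$ and $2\le k\le d_2$. The lower bounds also assume

$$\epsilon\le c\nu,\qquad kq\le\tfrac14,\qquad \min\{d_1,d_2\}\ge C\log\frac{d_1d_2}{q\epsilon}.\tag{1}$$

We begin with two baselines: annotating everything, for which the bound is standard, and annotating at random.

**Lemma 1.** *With all group labels, the empirical worst-group minimizer (Full-GDRO) has excess risk at most $\epsilon$ with high probability, using $n=\tilde O(\nu d_2/(q\epsilon^2))$ examples.*

**Lemma 2.** *Under (1), there are classes for which any learner that annotates a uniformly random subset needs $\tilde\Omega(\min\{d_1,d_2\}/(q\epsilon))$ group labels to reach excess risk $\epsilon$ with probability $2/3$.*

Define

$$\Psi=\frac1q\min\left\{\frac{\nu d_1}{\epsilon},\ \frac{\sqrt{\nu d_1d_2}}{\epsilon},\ \frac{\nu^2d_2}{\epsilon^2}\right\}.$$

**Theorem 1.** *For all $\mathcal F_1,\mathcal F_2$ and every admissible $P$, AUDIT has excess risk at most $\epsilon$ with probability at least $1-\delta$. It uses $m=\tilde O(\Psi)$ group labels and $n=\tilde O(\nu(d_1+d_2)/(q\epsilon^2))$ class-labeled examples.*

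**Theorem 2.** *Under (1), there are classes of dimensions at most $d_1,d_2$ with the following property. Any learner that has excess risk at most $\epsilon$ with probability $2/3$ on every admissible distribution needs*

$$m\ge\frac{c\,\Psi}{\log(d_1d_2/(q\epsilon))},$$

*regardless of $n$.*

When $\epsilon<\nu^2$, all three regimes occur:

| Ratio $d_1/d_2$ | Group labels | Use of the group classifier |
|---|---|---|
| at most $1/\nu$ | $\nu d_1/(q\epsilon)$ | Trust it after auditing |
| between $1/\nu$ and $\nu^3/\epsilon^2$ | $\sqrt{\nu d_1d_2}/(q\epsilon)$ | Correct its bias |
| at least $\nu^3/\epsilon^2$ | $\nu^2d_2/(q\epsilon^2)$ | Ignore it |

Sohoni et al. use the same architecture in both stages, which corresponds to the first regime.

**Corollary 1.** *Let $d_1=d_2=d$, and suppose (1) holds at the Full-GDRO rate $\epsilon=\tilde\Theta(\sqrt{\nu d/(qn)})$. To attain this rate from the same $n$ examples, $\tilde\Theta(\sqrt{\nu dn/q})$ group labels are sufficient and, in the worst case, necessary. Random annotation needs $\tilde\Omega(\sqrt{dn/(\nu q)})$.*

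This follows by substitution, since here $\Psi=\nu d/(q\epsilon)$. As $\nu$ decreases, the cost of matching Full-GDRO with chosen annotations falls, while the lower bound for random annotation rises.

## 5 Conclusion

We have determined, up to logarithmic factors, the minimax number of group labels needed for group robustness with realizable groups. Choosing the annotations helps even when it cannot speed up learning the groups themselves. Efficient algorithms, and the exact rate when $\mathcal F_1$ is only approximately correct, remain open.

## A Theoretical Proofs

### A.1 Notation

Let $\eta=\epsilon/\nu$. Write $P\phi$ for an expectation and $\ell_f(x,y)$ for the probability that $f(x)\ne y$. Split the data into halves $S,S'$, with empirical distributions $\hat P,\hat P'$. Only $S$ is annotated.

For a group labeling $r$, define

$$\omega_g^r=\frac{\mathbf 1\{r=g\}}{\max\{\hat P(r=g),\,q/2\}}\le\frac2q.$$

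For the true labeling $s$, write $\omega_g=\omega^s_g$, $\hat L(f)=\max_g\hat P[\omega_g\ell_f]$ and $\hat L^*=\min_{h\in\mathcal F_2}\hat L(h)$. For pseudolabels $\hat s$, let $M=\mathbf 1\{\hat s\ne s\}$.

A class has *complexity* $D$ if it has at most $e^D$ restrictions to any $2n$ points. A class with $K$ labels and dimension $d$ has at most $(NK^2)^d$ restrictions to $N$ points (Natarajan, 1989). Thus $\mathcal F_i$ has complexity $\tilde O(d_i)$.

For the upper bounds we prove excess risk $O(\epsilon)$, which suffices after rescaling. "With high probability" means that the hidden logarithms are chosen so that all failure probabilities sum to at most $\delta$. A run that would exceed its label budget is stopped. This happens only on a failure event.

### A.2 Helper Results

The first result is a special case of the relative deviation bound of Haussler (1992).

**Lemma 3.** *Let $\Phi$ be a class of $[0,b]$-valued functions with at most $e^D$ restrictions to any $2N$ points. Let $P_N$ be the empirical distribution of $N$ draws from $P$, and let $\theta\in(0,1]$. With probability at least $1-\delta$, for all $\phi\in\Phi$, each of $P\phi$ and $P_N\phi$ is at most $1+\theta$ times the other plus $Cb(D+\log(4/\delta))/(\theta N)$.*

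**Lemma 4.** *Let $\mathcal E\supseteq\mathcal F_2$ have complexity $D\ge1$ and be independent of $S$. A sample size $n=\tilde O(\nu D/(q\epsilon^2))$ ensures the following with high probability. Every group has empirical mass at least $q/2$, and $\hat L^*\le3\nu$. Moreover, every mixture $f$ over $\mathcal E$ with $\hat L(f)\le\hat L^*+O(\epsilon)$ has excess risk $O(\epsilon)$.*

*Proof.* Apply Lemma 3 to $\mathbf 1\{z=g\}$ and $\mathbf 1\{z=g\}\ell_f$, with $\theta=\eta/10$ and additive term at most $q\epsilon/10$. The empirical group masses are then at least $q/2$. Dividing the two sets of bounds shows that each of the empirical and population errors on a group is at most $1+\eta$ times the other plus $\epsilon$. These inequalities are linear in $f$, so they hold for mixtures. In particular $\hat L^*\le\mathcal L^*_{robust}+2\epsilon\le3\nu$, and the last claim follows. ∎

Taking $\mathcal E=\mathcal F_2$, with $S$ the whole sample, proves Lemma 1.

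From now on we work on the event of Lemma 4. Let $\mathcal H\subseteq\mathcal F_2$ contain one representative of each restriction to $S$ with $\hat P\ell_h\le3\nu$. This set is computable without group labels, and it contains a model $h^*$ with $\hat L(h^*)=\hat L^*$. For models $f_0,f_1$, we abbreviate $\ell_0=\ell_{f_0}$, $\ell_1=\ell_{f_1}$ and $\Delta_h=\mathbf 1\{h\ne f_0\}$.

**Lemma 5.** *Let $K_0\supseteq\dots\supseteq K_{I-1}$ be nonempty compact convex subsets of the simplex on $[k]$, with maximum-entropy points $\lambda^i$. Then*

$$\sum_g\max_i\lambda^i_g\le\left(1+\lceil\log_2I\rceil\sqrt{\log k}\right)^2.$$

*Proof.* Let $H$ denote entropy. For $i<j$, optimality of $\lambda^i$ over a convex set containing $\lambda^j$ gives

$$\|\sqrt{\lambda^j}-\sqrt{\lambda^i}\|_2^2\le \mathrm{KL}(\lambda^j\|\lambda^i)\le H(\lambda^i)-H(\lambda^j).$$

Write $\sqrt{\lambda^i}-\sqrt{\lambda^0}$ as a sum of increments over dyadic intervals, with at most one from each of $\lceil\log_2I\rceil$ scales. At any one scale, the squared norms of all increments sum to at most $\log k$. The coordinatewise maximum of their absolute values therefore has norm at most $\sqrt{\log k}$. The triangle inequality finishes the proof. ∎

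### A.3 AUDIT-Base: The First Term

Let $\Omega$ consist of the functions $(x,y)\mapsto a_{\hat s(x,y)}$, where $\hat s$ is a plurality vote of $\lceil C\log n\rceil$ members of $\mathcal F_1$ and each $a_g\in[0,2/q]$ is a multiple of $\epsilon$. Its complexity is $\tilde O(d_1+k)$.

**Lemma 6 (certificates).** *With $n$ as in Theorem 1, there is a class $\mathcal E\supseteq\mathcal F_2$ of complexity $\tilde O(d_1+d_2)$, determined by $S'$, for which the following holds with high probability. Whenever $\omega\in\Omega$ and $f_0,f_1\in\mathcal H$ satisfy $\hat P[\omega\ell_0\ell_1]\le11\nu$, one can compute without annotations a $[0,1]$-valued function $\pi$ such that*

$$\hat P[\omega\pi]=\tilde O(\nu/q),\qquad \min_{h\in\mathcal F_2}\hat P[\omega\pi\ell_h]\ge\min_{f\in\mathcal E}\hat P[\omega\ell_f]-4\epsilon.$$

*Proof.* **Construction.** Fix any $\omega\in\Omega$ and $f_0,f_1\in\mathcal F_2$. Put $Q\phi=\hat P'[\omega\phi]$ and $b=\lceil\log_2(2/\nu)\rceil$. Initialize $u(x)=1$ where $f_1\ne f_0$, and $u(x)=2^{-b}$ elsewhere. For the current $u$, define

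$$\pi=\ell_0+u(1-\ell_0),\qquad \alpha_h=\Delta_h\mathbf 1\{u<1\}\ell_0,\qquad \beta_h=\Delta_h\mathbf 1\{u<1\}u(1-\ell_0).$$

While some $h\in\mathcal F_2$ satisfies

$$Q\alpha_h\ge\tfrac14Q\beta_h+\epsilon,\tag{2}$$

double $u$ on $\{\Delta_h=1,\ u<1\}$. Always choose the first such $h$ in a fixed list of representatives of the restrictions to $S'$. Allow at most $R=\lceil23b/\eta\rceil+1$ steps.

For the final $u$, let $f_h$ follow $h$ where $u=1$ and follow $f_0$ elsewhere. Let $\mathcal E$ consist of $\mathcal F_2$ and all these $f_h$, over all $(\omega,f_0,f_1,h)$.

The sequence of chosen models depends only on the restriction of $(\omega,f_0,f_1)$ to $S'$. There are therefore $\exp(\tilde O(d_1+d_2))$ possible sequences. Given a sequence, $f_h(x)$ is determined by $x,f_0(x),f_1(x)$ and $h(x)$. This proves the complexity bound.

**Transfer between the halves.** Consider the functions $\omega\alpha_h$, $\omega\beta_h$, $\omega\pi$ and $\omega\ell_0\ell_1$ arising from arbitrary sequences of at most $R$ doublings. They form a data-independent class of complexity $\tilde O(d_1+d_2/\eta)$, with values in $[0,2/q]$. Apply Lemma 3 to both halves with $\theta=0.4$. For our $n$, each such function satisfies

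$$\hat P\phi\le2\hat P'\phi+\epsilon,\qquad \hat P'\phi\le2\hat P\phi+\epsilon.\tag{3}$$

**Mass.** Under the hypothesis of the lemma, (3) gives $Q[\ell_0\ell_1]\le23\nu$. Each point is doubled at most $b$ times, and $\ell_0=\ell_0\ell_1$ wherever $u<1$. Hence the values $Q\alpha_h$, summed over all steps, total at most $23b\nu$.

By (2), the loop ends before its cap, and the values $Q\beta_h$ total at most $92b\nu$. Initially $\pi\le\ell_0+\ell_1+\nu$, and each step adds $\beta_h$ to $\pi$. Since $f_0,f_1\in\mathcal H$, (3) gives $Q[\ell_0+\ell_1+\nu]=O(\nu/q)$. One more use of (3) gives $\hat P[\omega\pi]=\tilde O(\nu/q)$.

**Value.** At termination, (2) fails for every $h$. Thus

$$\hat P[\omega\alpha_h]\le2Q\alpha_h+\epsilon\le\tfrac12Q\beta_h+3\epsilon\le\hat P[\omega\beta_h]+4\epsilon.$$

It remains to check the pointwise inequality $\ell_{f_h}-\pi\ell_h\le\alpha_h-\beta_h$.

- If $u=1$ or $\Delta_h=0$, both sides vanish.
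- Otherwise, if $\ell_0=0$, then $\ell_h=1$ and both sides equal $-u$.
- Otherwise $\ell_0=1$, and the right side equals $1$.

So $\hat P[\omega\ell_{f_h}]\le\hat P[\omega\pi\ell_h]+4\epsilon$ for every $h$. ∎

**The algorithm.** Auditing $\phi\ge0$ means annotating $\lceil\Gamma\hat P\phi/\epsilon\rceil$ independent points of $S$ drawn proportionally to $\phi$, where $\Gamma=\tilde O(1)$. If $\hat P[\phi M]>\epsilon$, the audit finds a mistake with probability at least $1-e^{-\Gamma}$. We may therefore assume that every passed audit implies $\hat P[\phi M]\le\epsilon$.

Fix $f_0\in\mathcal H$. In each round, let $V$ be the set of restrictions of $\mathcal F_1$ to $S$ that agree with the annotations. Choose a vote $\hat s$ of $\lceil C\log n\rceil$ members of $V$ that selects, at every point of $S$, any label held by more than two thirds of $V$. A random choice works with positive probability, by Hoeffding's inequality. Each discovered mistake shrinks $V$ to at most two thirds of its size, so there are $\tilde O(d_1)$ rounds.

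Solve the finite game with payoff $\hat P[\omega_g^{\hat s}\ell_f]$, for $f\in\mathcal E$ and $g\in[k]$. Let $v$ be its value, and let $\hat f,\lambda$ be optimal mixed strategies. Round $\sum_g\lambda_g\omega_g^{\hat s}$ down to $\omega\in\Omega$. Then $\min_{f\in\mathcal E}\hat P[\omega\ell_f]\ge v-\epsilon$. Now perform three audits, ending the round at the first mistake.

1. **Audit $(\nu+\ell_0)/q$.** Passing gives $\hat PM\le q\eta$ and $\hat P[\ell_0M]\le q\epsilon$. The denominators of $\omega_g$ and $\omega_g^{\hat s}$ then differ by at most $q\eta$. So these weights are within a factor $1+2\eta$ of each other wherever $M=0$. Consequently
$$\hat P[\omega\ell_0\ell_{h^*}]\le(1+2\eta)\hat L^*+2\epsilon\le11\nu.$$
Choose $f_1\in\mathcal H$ minimizing $\hat P[\omega\ell_0\ell_1]$, and obtain $\pi$ from Lemma 6.

2. **Audit $\omega\pi$.** Passing gives
$$v-5\epsilon\le\hat P[\omega\pi\ell_{h^*}]\le(1+2\eta)\hat L^*+\epsilon.$$
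Thus $v\le\hat L^*+12\epsilon$. Also $\hat P\ell_{\hat f}\le(1+kq/2)v=O(\nu)$.

3. **Audit $\ell_{\hat f}/q$.** Passing gives
$$\hat L(\hat f)\le(1+2\eta)v+2\epsilon\le\hat L^*+O(\epsilon).$$

Every audited function has mean $\tilde O(\nu/q)$. The total cost is therefore $\tilde O(\nu d_1/(q\epsilon))$, and Lemma 4 bounds the excess risk.

### A.4 AUDIT-Debias: The Second Term

Let $V$ now be the set of all restrictions of $\mathcal F_1$ to $S$. Put $D_1=\log|V|$ and $D_2=\log|\mathcal H|$. For each $s\in V$, fix a model $h^*(s)\in\mathcal H$ minimizing $\max_g\hat P[\omega_g^s\ell_h]$.

**Lemma 7.** *For every $T\ge1$, some randomized procedure uses at most $2T$ annotations and returns pseudolabels that satisfy, for every $s\in V$,*

$$\mathbb E\,\hat P[(\ell_{h^*(s)}+\nu)M]\le\rho:=\frac{8\nu D_1+2D_2}{T}.$$

*Proof.* There are finitely many labelings and finitely many deterministic procedures. By the minimax theorem, it suffices to prove the bound on average under an arbitrary known prior on $V$. Then $h^*=h^*(s)$ is a random variable.

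Before step $t$, let $\hat s_t(i)$ be the posterior mode of $s(i)$, and let $p_t(i)$ be the posterior probability that it is wrong. Let $I_t(i)$ be the mutual information between $h^*$ and $s(i)$ under the posterior. Choose $h_t$ attaining

$$A_t=\max_{h\in\mathcal H}\hat P[(\ell_h+\nu)p_t].$$

Annotate one point drawn proportionally to $\ell_{h_t}+\nu$, and one drawn uniformly.

The posterior entropy of $s(i)$ is at least $-\log(1-p_t(i))\ge p_t(i)$. Since $\hat P[\ell_{h_t}+\nu]\le4\nu$, step $t$ reveals at least $A_t/(4\nu)$ nats about $s$. Through its uniform query, it also reveals at least $\hat PI_t$ nats about $h^*$. The chain rule gives

$$\sum_{t\le T}\mathbb EA_t\le4\nu D_1,\qquad \sum_{t\le T}\mathbb E\,\hat PI_t\le D_2.\tag{4}$$

For any event $E$ and distributions $\mu,\mu'$, the variational formula for relative entropy gives

$$\mu'(E)\le\log(1+(e-1)\mu(E))+\mathrm{KL}(\mu'\|\mu)\le2\mu(E)+\mathrm{KL}(\mu'\|\mu).$$

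Take $E=\{s(i)\ne\hat s_t(i)\}$. Let $\mu$ be the posterior law of $s(i)$, and let $\mu'$ be that law conditioned further on $h^*$. Multiply by $\ell_{h^*}(i)+\nu\le2$ and average over $h^*$ and $i$. Writing $M_t=\mathbf 1\{\hat s_t\ne s\}$, we obtain

$$\mathbb E\,\hat P[(\ell_{h^*}+\nu)M_t]\le2\,\mathbb EA_t+2\,\mathbb E\,\hat PI_t.$$

Return $\hat s_t$ for a uniformly random $t\le T$, and apply (4). ∎

**The algorithm.** Run this procedure $O(\log(2/\delta))$ times independently. By Markov's inequality, with high probability some run has $\hat P[(\ell_{h^*}+\nu)M]\le2\rho$.

Next annotate $T$ fresh uniform draws from $S$, with empirical distribution $P_T$. For each run, each group $g$, and each $\phi$ that is either some $\ell_h$ with $h\in\mathcal H$ or the constant $\nu$, estimate $\hat P[\mathbf 1\{s=g\}\phi]$ by

$$\hat P[\mathbf 1\{\hat s=g\}\phi]+P_T[(\mathbf 1\{s=g\}-\mathbf 1\{\hat s=g\})\phi].$$

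This estimate is unbiased. Its random summands lie in $[-1,1]$ and have second moment at most $\hat P[\phi M]$. By Bernstein's inequality, for some $D=\tilde O(d_2)$, all errors are with high probability at most

$$C\left(\sqrt{\hat P[\phi M]\,D/T}+D/T\right).$$

By Lemma 3, replacing $\hat P[\phi M]$ with the observed $P_T[\phi M]$ changes this expression by at most a constant factor. We thus have valid, computable confidence intervals, which we intersect across runs.

For $\phi=\ell_{h^*}$ and $\phi=\nu$, the intervals have length $O(\sqrt{\rho D/T}+D/T)$. This is at most $q\epsilon$ for a suitable

$$T=\tilde O\left(\frac{\sqrt{\nu d_1d_2}+d_2}{q\epsilon}\right).\tag{5}$$

In particular, each empirical group mass is known to within $q\eta$.

Let $U(h)$ be the maximum over $g$ of the upper bound on $\hat P[\mathbf 1\{s=g\}\ell_h]$ divided by the lower bound on $\hat P(s=g)$, with the latter raised to $q/2$ if necessary. Then $U(h)\ge\hat L(h)$ for all $h\in\mathcal H$, and $U(h^*)\le(1+2\eta)\hat L^*+2\epsilon$. Return a minimizer of $U$ and apply Lemma 4. The cost is $\tilde O(T)$ annotations.

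### A.5 AUDIT-Direct: The Third Term

Using $\tilde O(1/(q\eta^2))$ uniform annotations, find numbers $\underline q_g$ between $\hat P(s=g)/(1+\eta)$ and $\hat P(s=g)$. In this subsection only, redefine $\omega_g=\mathbf 1\{s=g\}/\underline q_g\le4/q$, leaving $\hat L$ unchanged. Then $\hat L(f)\le\max_g\hat P[\omega_g\ell_f]$ for all $f$, and

$$\hat P[\omega_g\ell_{h^*}]\le\hat L^*+3\epsilon\le6\nu.$$

Set $I=k\lceil\log_2k\rceil+1$ and $W=1+2(1+\lceil\log_2I\rceil\sqrt{\log k})^2$. Choose an integer $J=\tilde O(1/\eta)$ with $J\epsilon\ge13W\nu(1+\log J)$, and a sufficiently large $T=\tilde O(Jd_2/(q\epsilon))$.

Fix $f_0\in\mathcal H$. A *committee* is a list of fewer than $J$ members of $\mathcal H$. Let $\kappa(x)$ count the members that disagree with $f_0$ at $x$. Given $f_1\in\mathcal H$, put

$$r_h=\frac{\ell_0\ell_1\Delta_h}{1+\kappa},\qquad \pi=\min\{1,\ \ell_0+\ell_1+\kappa/J\}.$$

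Define $f_{h,\kappa}$ to follow $h$ where $f_1\ne f_0$. Elsewhere it follows $h$ with probability $\kappa/(1+\kappa)$, and $f_0$ otherwise. With the convention $0/0=0$, its loss $\phi$ satisfies

$$\frac{\phi}{J\pi}\le1,\qquad \phi+\frac{\phi^2}{J\pi}\le\left(1+\frac1J\right)\ell_h+2r_h.\tag{6}$$

If $\pi=1$, this follows from $\phi\le\min\{1,\ell_h+r_h\}$. If $\pi<1$, then $\pi=\kappa/J$ and $\phi=\ell_h\kappa/(1+\kappa)$, and we use $\frac\kappa{1+\kappa}+\frac\kappa{(1+\kappa)^2}\le1$.

**First sample.** Draw $T$ points from $\hat P$, with empirical distribution $P_T$, and annotate those misclassified by $f_0$. The functions $\omega_g\ell_0\ell_h$ and $\omega_gr_h$, over all choices of $f_1$ and committee, have complexity $\tilde O(Jd_2)$. By Lemma 3, they satisfy (3) with $P_T$ in place of $\hat P'$.

Choose $f_1\in\mathcal H$ minimizing $\max_gP_T[\omega_g\ell_0\ell_1]$. Comparison with $h^*$ bounds this minimum by $13\nu$.

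**Second sample.** Draw $T$ further points, each with an independent uniform variable $\zeta_i\in[0,1]$. For the current committee, annotate point $i$ if $\zeta_i<\pi(i)$. For $f=f_{h,\kappa}$ with loss $\phi$, define

$$X_i=\mathbf 1\{z_i=g,\ \zeta_i<\pi(i)\}\frac{\phi(i)}{2J\pi(i)}\le\frac12,\qquad U_g(f)=\frac{2J}{\underline q_gT}\left(D+\sum_i\log\frac1{1-X_i}\right).$$

We have $\mathbb E\prod_i(1-X_i)\le e^{-T\mathbb EX_1}$ and $\mathbb E\prod_i(1-X_i)^{-1}\le e^{T\mathbb E[X_1+2X_1^2]}$. For fixed $g$, $h$ and committee, Markov's inequality therefore gives, with probability at least $1-2e^{-D}$,

$$\hat P[\omega_g\phi]\le U_g(f)\le\hat P\left[\omega_g\left(\phi+\frac{\phi^2}{J\pi}\right)\right]+\frac{16JD}{qT}.\tag{7}$$

**Testing a level $\tau$.** Start with an empty committee and $w=(1/k,\dots,1/k)$. Repeat:

1. While some $h\in\mathcal H$ has $\sum_gw_gP_T[\omega_gr_h]>\epsilon$, append the first such $h$ to the committee.
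2. Compute $U_g(f_{h,\kappa})$ for all $g,h$. Let $K$ be the set of distributions $\lambda$ with $\sum_g\lambda_gU_g(f)\ge\tau$ for every predictor $f$ evaluated so far.
3. If $K$ is empty, return a mixture of these predictors whose averaged $U_g$ is below $\tau$ for every $g$. One exists by the minimax theorem.
4. Otherwise let $\lambda$ be the maximum-entropy point of $K$. If $\lambda\le w$, reject $\tau$. If not, double one coordinate with $w_g<\lambda_g$.

Each coordinate doubles at most $\lceil\log_2k\rceil$ times, so there are at most $I$ iterations. The sets $K$ are nested, and $w_g\le1/k+2\max_i\lambda_g^i$. Lemma 5 gives $\|w\|_1\le W$.

Each addition to the committee increases

$$\sum_gw_gP_T\Big[\omega_g\ell_0\ell_1\sum_{j=1}^{\kappa}\frac1j\Big]$$

by more than $\epsilon$, and doublings do not decrease it. With $J$ members, this quantity is at most $13W\nu(1+\log J)\le J\epsilon$. So the committee always has fewer than $J$ members.

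Given everything before the second sample, the committee is determined by the sequence of doubled coordinates. There are at most $k^I$ such sequences. Hence, for some $D=\tilde O(d_2+k)=\tilde O(d_2)$, (7) holds simultaneously for all reachable committees, with last term at most $\epsilon$.

A returned mixture therefore has $\hat L\le\tau$. If $\tau$ is rejected, step 1 and the first-sample bound give $\sum_g\lambda_g\hat P[\omega_gr_{h^*}]\le3\epsilon$. Then (6) and (7) give

$$\tau\le\sum_g\lambda_gU_g(f_{h^*,\kappa})\le(1+1/J)(\hat L^*+3\epsilon)+7\epsilon\le\hat L^*+16\epsilon.$$

Bisection on $[0,1]$ thus finds $f$ with $\hat L(f)\le\hat L^*+17\epsilon$ in $O(\log(2/\epsilon))$ tests.

Within a test, $\pi$ only increases and $\hat P\pi\le12\nu$. By Lemma 3, the total number of annotations is $\tilde O(\nu T)=\tilde O(\nu^2d_2/(q\epsilon^2))$. The predictors $f_{h,\kappa}$ belong to a data-independent class of complexity $\tilde O(d_2/\eta)$, to which Lemma 4 applies.

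### A.6 Proof of Theorem 1

Run the version whose term in $\Psi$ is smallest.

- If it is the first, apply Appendix A.3.
- If it is the second, then $d_2\le\nu d_1$. So (5) is $\tilde O(\Psi)$.
- If it is the third, then $d_2/\eta\le d_1$. So the stated $n$ suffices for Appendix A.5. ∎

### A.7 Proofs of Theorem 2 and Lemma 2

We first construct a hard problem with independent random group labels. We then replace those labels by a small class of deterministic labelings.

**Parameters.** Let $J_0$ be a large absolute integer. Decreasing $\nu$ by a constant factor if necessary, assume $\nu\le1/J_0$. By (1), we may also assume $\epsilon\le\nu/(560J_0)$. Put $L=\log(d_1d_2/(q\epsilon))$ and $e_i=\lfloor d_i/(CL)\rfloor\ge1$. Define

$$\Lambda=\left\lfloor\min\left\{e_1,\ \sqrt{e_1e_2/\nu},\ \frac{e_2\nu}{560J_0\epsilon}\right\}\right\rfloor,\qquad B=\min\{e_2,\Lambda\},\qquad R=\frac{2J_0\Lambda}{B},$$

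$$J=\lfloor\min\{R/2,\,1/\nu\}\rfloor,\qquad\gamma=\frac JR,\qquad p=\frac{280q\epsilon}{\nu\gamma},\qquad\beta=\frac\nu{20}.$$

Then $2J_0\le R\le\nu/(280\epsilon)$ and $\max\{\Lambda,\nu\Lambda^2/B\}\le e_1$. It follows that

$$J_0\le J\le\frac1\nu,\qquad\gamma\le\frac12,\qquad Jp\le q,\qquad\gamma p\beta=14q\epsilon,\qquad\frac{BJ}{\gamma^2}\le8J_0^2e_1.\tag{8}$$

Let $m=\lfloor c_1BJ/(p\gamma^2)\rfloor$ for a small absolute constant $c_1$. Since

$$\frac{BJ}{p\gamma^2}=\frac{J_0\Lambda\nu}{140q\epsilon}=\Omega(\Psi/L),$$

it suffices to show that $m$ annotations are not enough.

**The instance.** There are $B$ blocks, each with $J$ cells, each with $N=\lceil(m+400)/(q\epsilon)^2\rceil$ inputs. There are also special inputs $u_1,\dots,u_k$, where $u_g$ always belongs to group $g$. Put $\mu=\beta/(BN)$ and assign masses as follows.

| Example | Mass | Group |
|---|---|---|
| $(x,0)$, for $x$ in a cell | $\mu$ | 1 if $\xi_x=1$, otherwise 2 |
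| $(x,1)$, for $x$ in a cell | $p\mu$ | 1 |
| $(u_1,1)$ | $q\nu/4$ | 1 |
| $(u_g,0)$, for $g\ne2$ | $q$ | $g$ |
| $(u_2,0)$ | the remainder | 2 |

For $\sigma\in[J]^B$, let $h_\sigma$ predict 1 exactly on the cells $(b,\sigma_b)$. These models form $\mathcal F_2$, whose dimension is at most $B\log_2J\le d_2$.

Draw $\sigma$ uniformly. Given $\sigma$, draw the bits $\xi_x$ independently, with mean $p(1-\gamma)$ in the cells $(b,\sigma_b)$ and mean $p$ elsewhere.

The law of $(x,y)$ does not depend on $\xi$, so the class-labeled data serve only as internal randomness. We allow the learner to query any bit $\xi_x$.

Fix a deterministic learner that makes at most $m$ distinct queries. Identify its output with the probability $f(x)$ of predicting 1; predicting a label outside $\{0,1\}$ cannot help. Let $a_{bj}$ be the average of $f$ on cell $(b,j)$, and put

$$A=\frac1B\sum_{b,j}a_{bj},\qquad G=\frac1B\sum_ba_{b\sigma_b}.$$

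**Step 1: the learner cannot find the special cells.** Let $Z_{bj}=a_{bj}$ if block $b$ receives at most $8m/B$ queries and $\sum_{j'}a_{bj'}\le320$. Otherwise let $Z_{bj}=0$.

Condition on the bits outside block $b$, and stop the run before it exceeds $8m/B$ queries in that block. The stopped transcript determines every $Z_{bj}$. Let $\mathbb P_j$ be its law when $\sigma_b=j$, and let $\mathbb P_0$ be its law when all bits of the block have mean $p$.

A query in cell $j$ contributes at most $4p\gamma^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$, and other queries contribute nothing. Hence $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le32mp\gamma^2/B$. By the inequalities of Pinsker and Jensen,

$$\mathbb EZ_{b\sigma_b}\le\frac{320}J+\sqrt{\frac{16mp\gamma^2}{BJ}}\le\frac{320}{J_0}+4\sqrt{c_1}\le\frac1{100}.$$

If $A\le40$, at most $B/4$ blocks violate one of the two conditions defining $Z$. By Markov's inequality, with probability at least $0.96$,

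$$A>40\quad\text{or}\quad G\le\tfrac12.\tag{9}$$

**Step 2: this forces excess risk.** Given $\sigma$ and the transcript, the unqueried bits are independent and retain their means. Apply Chebyshev's inequality to each $\phi\in\{f,h_\sigma,1\}$. With probability at least $0.97$, all three satisfy

$$\Big|\mu\sum_x\phi(x)\big(\xi_x-\mathbb E[\xi_x\mid\sigma]\big)\Big|\le m\mu+10\sqrt\mu\le q\epsilon.$$

On this event, group 1 has mass in $[q,2q]$ and group 2 has mass at least $3/4$. The error of $h_\sigma$ lies in $[\nu/8,\nu/2]$ on group 1, is at most $\nu/15$ on group 2, and is zero on the other groups. Conditions 2 and 3 of admissibility therefore hold, and group 1 is the worst group for $h_\sigma$.

If $A>40$, the error of $f$ on group 2 is at least $(1-p)\beta A-q\epsilon\ge\nu-q\epsilon$. Its excess risk then exceeds $2\epsilon$.

Suppose instead that $G\le1/2$. Inside the cells, the mass of group 1 that $f$ misclassifies is

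$$\mu\sum_x\big[p(1-f(x))+\xi_xf(x)\big]\ge Jp\beta-\gamma p\beta G-q\epsilon.$$

For $h_\sigma$, the same mass is at most $Jp\beta-\gamma p\beta+q\epsilon$, and $h_\sigma$ is optimal at $u_1$. By (8), the difference is at least $5q\epsilon$. Dividing by the mass of group 1, the excess risk again exceeds $2\epsilon$.

Finally, the expected number of queries answered by 1 is at most $pm$. With probability at least $0.99$, there are at most $t=\lceil100pm\rceil$ of them, and $t=O(e_1)$ by (8).

Altogether, with probability at least $0.9$, the learner sees at most $t$ ones, conditions 2 and 3 hold, and the excess risk exceeds $2\epsilon$.

**Step 3: a small group class suffices.** Round the learner's outputs down to multiples of $\epsilon$. This changes each risk by at most $\epsilon$.

For a partial assignment $\tau$ of the bits and a rounded classifier $f$, let $E(\tau,f)$ be the set of $\xi$ that extend $\tau$, satisfy conditions 2 and 3, and give $f$ excess risk above $2\epsilon$. There are at most $(6/\epsilon)^{|\mathcal X|}$ such sets.

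A deterministic learner has at most $F=(m+1)^t$ transcripts containing at most $t$ ones. The corresponding sets $E(\tau,f)$ are disjoint, and by Step 2 their total probability is at least $0.9$.

Draw $O(F^2|\mathcal X|\log(6/\epsilon))$ independent labelings from the prior. By Hoeffding's inequality and a union bound, some outcome gives every set $E(\tau,f)$ an empirical frequency within $1/(10F)$ of its probability. Let $\mathcal F_1$ consist of those labelings. Since $\log|\mathcal X|$ and $\log(m+1)$ are $O(L)$,

$$\log_2|\mathcal F_1|=O(e_1L)\le d_1,$$

provided the constant in the definition of $e_1$ is large enough.

On a uniformly chosen entry of this list, every deterministic learner faces an admissible distribution and has excess risk above $\epsilon$ with probability at least $0.8$. Averaging extends this to randomized learners. So every learner fails with probability at least $0.8$ on some admissible distribution. This proves Theorem 2. ∎

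**Random annotation.** Repeat the construction with $\Lambda=\min\{e_1,e_2\}$. Then (8) still holds and $J=J_0$. A random example reveals a bit $\xi_x$ with probability only $J_0\beta=O(\nu)$.

A learner with at most $c(m+1)/\nu$ random annotations therefore makes more than $m$ informative queries with probability at most $0.1$. By the result just proved, it fails with probability at least $0.7$ on some admissible distribution. Since $(m+1)/\nu=\Omega(\min\{e_1,e_2\}/(q\epsilon))$, Lemma 2 follows. ∎
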